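# THE LIMIT SHAPE OF THE DOUBLING REGIONS IN A THREE-PLAYER BROWNIAN BACKGAMMON GAME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the three-player doubling game of Ju et al., where one acceptance doubles the stake for everybody, with the game state driven by Brownian motion in a triangle. We consider pure Markov equilibria in which only a player with winning chances above one half doubles, and an indifferent opponent accepts. Such equilibria exist for every number of doubles and are determined by the play with one double left. When at least two doubles remain, a player doubles exactly on two short analytic arcs, and the three-player principle of indifference fails. As the number of doubles grows, the decision regions converge exponentially fast to a single limit shape. This answers a question of Ju et al. for the Brownian game.

## CONTENTS

1. Introduction
2. Play on an edge
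3. Harmonic functions in the triangle
4. The doubling problem of one player
5. Three-player equilibria
6. Concluding remarks; limitations and future work

Appendix A. Proofs of auxiliary results

References

## 1. INTRODUCTION

1.1. **Background on doubling.** In backgammon a player may offer to double the stake, and the opponent must either agree or resign. Keeler and Spencer [KS] modeled the probability of winning by a continuous process. They showed that one should double at $4/5$, where the opponent is indifferent between the two replies. Two-player models with jumps are studied in [ZK] and [Hig].

Ju et al. [J+] found the two-player thresholds with $k$ doubles left, which converge to $4/5$. They also introduced a three-player game, played by a random walk in a triangle, and treated it with one double. They asked for the decision regions with more doubles, and whether these regions have a limiting shape. They also proposed replacing the walk by Brownian motion. We answer both questions for the Brownian game.

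1.2. **The three-player game.**

1.2.1. *The game.* Let $T$ be an equilateral triangle with unit sides, whose vertices $A,B,C$ are the players. The game state is a planar Brownian motion until it reaches an edge. It then moves as a linear Brownian motion along that edge until it reaches a vertex, whose player wins. The barycentric coordinate $p_j$ of a state $p$ is the *evaluation* of Player $j$, the probability of ending at vertex $j$.

We use the doubling rules preferred in [J+, Section 4.2].

- The winner collects the stake from each opponent.
- Any player except the last doubler may double. We call these players *holders*.
- If at least one opponent accepts, the stake doubles for all three players. Otherwise the doubler wins at the current stake.

A player with evaluation $0$ is *ejected*, and neither doubles nor accepts. Since a double applies to every player, we take her to owe the final stake.

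1.2.2. *Payoffs and folding regions.* A *cube state* $(k,c)$ records the number $k$ of doubles left and the last doubler $c$, with $c=0$ if nobody has doubled. Let $W_j^{k,c}(p)$ be the expected payoff of Player $j$ per unit of current stake. Thus $W_j^{0,c}=3p_j-1$, and the three payoffs always sum to zero.

Player $j$ accepts a double by Player $l$ exactly when $2W_j^{k-1,l}\ge-1$. In particular, an indifferent opponent accepts. The double is therefore declined on the *folding region*

$$F_l^k:=\{p\in T: W_j^{k-1,l}(p)<-1/2\ \text{ for both } j\ne l\}.$$

We write $\partial F_l^k$ for its boundary relative to $T$.

1.2.3. *Equilibria.*

**Definition 1.1.** An *equilibrium* is a choice of closed *doubling sets* $S_l^{k,c}\subset\{1/2<p_l<1\}$, for every cube state with $k\ge1$ and every holder $l$, with the following property. If each holder doubles on entering her set, then from no state can a holder gain by doubling at another stopping time.

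A deviating player may double at any positive evaluation, and has priority in a tie. By backward induction, an equilibrium is subgame perfect in each game with finitely many doubles.

1.3. **Main results.** In Section 2 we solve the game after an ejection. Put $h_0=2$, $t_0=0$ and

$$h_k=4-\frac{3}{1+h_{k-1}},\qquad t_k=\frac{1-t_{k-1}}{2(1+h_{k-1})}.\tag{1.1}$$

**Theorem 1.2.** *In every equilibrium, a holder on an edge with $k$ doubles left doubles when her surviving opponent has evaluation $t_k$. The doubler, the opponent and the ejected player then have payoffs $h_k$, $-1$ and $1-h_k$.*

*No other doubles occur on the edge, except possibly between the two thresholds when $k=1$ and both survivors are holders. Those doubles do not affect the payoffs. Moreover, exponentially fast,*

$$h_k\to\frac{3+\sqrt{13}}2,\qquad 1-t_k\to\frac{17+\sqrt{13}}{23}=0.8958\ldots$$

In Sections 3 to 5 we solve the game in the interior.

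**Theorem 1.3.** *An equilibrium exists, and every equilibrium is determined by its doubling sets with $k=1$. In every equilibrium the following hold for $k\ge2$.*

1. *The region $F_l^k$ is a curvilinear quadrilateral. Two sides are the edge segments of length $t_k$ at the vertex $l$. The other two are analytic arcs which meet transversally at an interior corner.*
2. *The set $S_l^{k,c}$ consists of two arcs of positive length, one in each curved side. They start at the edges, stay within distance $0.16$ of the vertex, and do not reach the corner.*
3. *Every double is accepted. Doubling at any other nonterminal point of the closure of $F_l^k$ is strictly worse than waiting.*

Theorem 4.3 of [J+] asserts that one should double when both opponents are first willing to fold. Part 3 shows that this principle of indifference fails in the Brownian game. The argument for it assumes that each opponent can limit her loss to one stake. But one opponent's acceptance binds the other, so an accepted double can earn more than a declined one. Already $h_1=3>2$.

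Our main result is the existence of the limit shape.

**Theorem 1.4.** *There are sets $F_l^\infty$, $S_l^{\infty,c}$ and functions $W^{\infty,c}$ such that, in every equilibrium,*

$$F_l^k\to F_l^\infty,\qquad S_l^{k,c}\to S_l^{\infty,c},\qquad W^{k,c}\to W^{\infty,c}$$

*exponentially fast as $k\to\infty$. The sets converge in Hausdorff distance and the functions converge uniformly. The limit sets have the form described in Theorem 1.3.*

*In the game with unlimited doubles, the limiting strategies have an integrable final stake and payoffs $W^{\infty,c}$. No player gains by a deviation under which the final stake is integrable.*

These results do not follow from the general theory of stopping games. The existence theorem of [HH] needs an ordering of the rewards under which a player prefers that someone else stop. The threshold equilibria of [DFM] and [HL] live on a line or a union of rays, and those of [CO] use randomization in a symmetric preemption game.

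Here each holder solves a thin obstacle problem (see [PSU]) on curves produced by the game with one double fewer. Her own value is stable under perturbation, but her opponents' payoffs depend on exactly where her doubling arcs end. We control these endpoints by the sliding method [BN], using conformal maps in place of translations. The three vertices then interact weakly enough to give a contraction.

## 2. PLAY ON AN EDGE

Write $h,t$ for $h_k,t_k$ and $h',t'$ for $h_{k-1},t_{k-1}$. Put $m:=h-3=(h'-2)/(h'+1)$ and $(x,y,z):=(p_A,p_B,p_C)$.

For $k=1,2,3$ the pair $(h,t)$ is $(3,1/6)$, $(13/4,5/48)$, $(56/17,43/408)$. For $k\ge4$ it lies in $[3.3,3.303]\times[0.104,0.1042]$, which (1.1) maps contractively into itself. This gives the limits in Theorem 1.2. We allow $k=\infty$ by giving both $(h,t)$ and $(h',t')$ their limiting values. Then

$$0.104\le t\le0.1054,\qquad 0.25\le m\le0.303\qquad(2\le k\le\infty).\tag{2.1}$$

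On the edge $AB$, let $L=1-2t$ if Player B is a holder, and $L=1-t$ otherwise. Set

$$\sigma:=\frac{1-m}{t}-\frac{1+h}{L}=\frac6{1-t'}-\frac{1+h}L.\tag{2.2}$$

For $k=1$ this is $0$ or $6/5$, respectively. For $k\ge2$ we have $\sigma\ge\sigma_-$ and $\sigma(1-t)\le\sigma_+$, with the values below. The constants $\alpha,\beta$ are used in Section 4.

| | $\sigma_-$ | $\sigma_+$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| $k=2$ | $1.83$ | $2.2$ | $0.3$ | $1.1$ |
| $3\le k\le\infty$ | $1.25$ | $1.72$ | $0.064$ | $0.225$ |

In both rows,

$$\sigma_--0.66\beta>1.1.\tag{2.3}$$

*Proof of Theorem 1.2.* We use induction on $k$, and also show that the stated strategies are optimal on the edge. Payoffs are linear between doubling points. Hence, on $AB$,

$$W^{k-1,A}=(2,-1,-1)+\frac y{2t}\,(m-1,\,1,\,-m)\qquad(y\le1-t'),\tag{2.4}$$

while $W_A^{k-1,A}=-1$ and $W_B^{k-1,A}\ge2$ for larger $y$. So Player B accepts exactly when $y\ge t$. A double earns Player A the amount $2$ if $y<t$. If $y\ge t$ it earns

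$$g(y):=\max\{4-(1-m)y/t,\ -2\},\qquad g(t)=h.$$

Under the stated strategies, her payoff interpolates $(0,2)$, $(t,h)$, $(t+L,-1)$ and $(1,-1)$. It is concave away from Player B's doubling point, and it dominates her reward because $\sigma\ge0$. Her strategy is therefore optimal.

Conversely, in any equilibrium her payoff $W_A$ dominates her reward. It is concave up to the first point $y_1$ at which Player B doubles, where $y_1=1$ if there is none. Thus $W_A>2$ on $(0,t]$, and she does not double on $(0,t)$.

If she did not double at $t$, then $W_A$ would continue linearly to the next doubling point or vertex, and would exceed $h$ there. This is impossible. Her own double there pays less than $h$, and a double by Player B pays her less than $-2+1/(2t)<3$. So she doubles at $t$, and Player B, if a holder, doubles at $1-t$.

Suppose that she also doubles in $(t,1/2)$. Then the nonnegative concave function $W_A-g$ vanishes on $[t,\min(y_1,1-t')]$. Since $W_A\ge-1>g(1-t')$, the right endpoint is $y_1\le1-t$. Equality there reads $my_1=1-6t$, which (2.1) excludes for $k\ge2$. For $k=1$ it requires both survivors to be holders. An accepted double is then certain from any point between the thresholds, so its timing does not matter. □

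## 3. HARMONIC FUNCTIONS IN THE TRIANGLE

We identify a state with the complex number $p=y+ze^{i\pi/3}=re^{i\theta}$, and measure inclinations from $AB$. Let $\zeta$ map $T$ conformally onto the upper half-plane, sending $A,B,C$ to $0,1,-1$. Put $\phi:=\operatorname{Im}\zeta$. The corresponding coordinate at $B$ is $(\zeta-1)/(3\zeta+1)$. The Schwarz–Christoffel formula gives

$$p=\frac1{3\lambda^{1/3}}\int_0^\zeta\frac{dw}{(w-w^3)^{2/3}}=\Big(\frac\zeta\lambda\Big)^{1/3}\Big(1+\frac2{21}\zeta^2+\cdots\Big),\tag{3.1}$$

where $\lambda=\big(\Gamma(1/6)\Gamma(1/3)/(6\sqrt\pi)\big)^3=2.7568\ldots$ and the series has decreasing positive coefficients.

Consequently $2.75r^3\le|\zeta|\le2.76r^3$ and $|\arg\zeta-3\theta|<0.1^\circ$ for $r\le1/4$, while $|\zeta|\le2.77r^3$ for $r\le1/3$. We also obtain the following upper bounds, where $K:=(1+\frac43|\zeta|)/(1-\frac43|\zeta|)^3$.

| | $r\le0.16$ | $r\le1/4$ | $r\le0.3$ | $r\le1/3$ |
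|---|---|---|---|---|
| $\lvert\zeta\rvert$ | $\rho_0:=0.01131$ | $0.0432$ | $0.0748$ | $0.103$ |
| $\lvert d\zeta/dp\rvert$ | $0.213$ | $0.519$ | $0.756$ | $0.934$ |
| $K$ | $1.063$ | $1.265$ | $1.51$ | $1.78$ |

A *field at $A$* is a series $D=\sum_{n\ge1}a_n\operatorname{Im}\zeta^n$ with real coefficients and

$$\|D\|:=\sup_n\ \frac{|a_n|}{n}\Big(\frac34\Big)^{n-1}<\infty.$$

Fields form a Banach space. Summing the series gives

$$|\nabla_\zeta D|\le K\|D\|,\qquad|D|\le K\|D\|\phi,\qquad|\nabla D|\le0.66\|D\|\ \text{ for } r\le1/4.\tag{3.2}$$

Suppose that $D$ and $P$ are harmonic on the half-disc $|\zeta|<3/4$, vanish on its diameter, and satisfy $|D|\le P$. Comparing Fourier coefficients, and using $|\sin n\psi|\le n\sin\psi$ on $[0,\pi]$, gives

$$\|D\|\le\|P\|=a_1(P).\tag{3.3}$$

The Poisson integral of boundary data $f$ has $a_1=\frac1\pi\int f(s)s^{-2}ds$. Thus harmonic measures have the following norms.

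- The side $BC$ has norm $2/\pi<0.637$.
- A boundary segment ending at $B$ has norm at most $0.0165$ if its length is at most $1/6$, and at most $0.0042$ if its length is at most $0.1054$.
- A half-disc of radius $\rho\le0.075$ in the coordinate $w$ at $B$ has harmonic measure $\frac2\pi\arg\frac{w-\rho}{w+\rho}$. Its norm is $16\rho/(\pi(1-\rho^2))<5.13\rho$.

We write $\|\cdot\|_B$ for the norm at $B$. By symmetry, all estimates at $B$ also hold at $C$.

For a closed set $S$, let $R^Sf(p)$ be the expected value of $f$ where Brownian motion from $p$ enters $S$, counted as $0$ if the motion meets $\partial T$ first. Let $\omega$ be the harmonic measure of $\{|\zeta|\le\rho_0\}$, and let $\phi_0:=\phi\min(1,\rho_0^2/|\zeta|^2)$, which is superharmonic. For $S\subset\{r\le0.16\}$,

$$R^S1\le\omega,\quad R^S\phi\le\phi_0,\qquad\|\omega\|_B<0.058,\quad\|\phi_0\|_B=4\rho_0^2<0.00052.\tag{3.4}$$

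A *slit pair* is a union of two disjoint analytic arcs in $\{r<0.16\}$, one leaving each edge at $A$ transversally. The next two lemmas are proved in Appendix A. In both, $H$ is a positive harmonic function in $T$, continuous and at most $1/2$ on $\{r\le0.16\}$, and lengths are measured in the $\zeta$-plane.

**Lemma 3.1.** *If the slit pair $S^+$ prolongs the slit pair $S$ by total length $s$, then $\|R^{S^+}H-R^SH\|_B\le2.05s$.*

**Lemma 3.2.** *Let $f$ be continuous on $\{r\le1/4\}$ and harmonic inside. Suppose that $|\nabla_\zeta f|\le H/\phi$ and $|f-R^Sf|\le H-R^SH$ for $r\le0.16$, where $S$ is a slit pair. Let $\Psi$ map $S$ onto a slit pair $S^*$, with $\Psi-\mathrm{id}$ being $\eta$-Lipschitz and $|\Psi-\mathrm{id}|\le\eta\phi$. Then $\|R^{S^*}f-R^Sf\|_B\le0.24\eta+o(\eta)$ as $\eta\to0$.*

## 4. THE DOUBLING PROBLEM OF ONE PLAYER

4.1. **The local data.** Fix a cube state $(k,c)$ with $2\le k\le\infty$ in which Player A is a holder. Write $W=W^{k,c}$ and $W'=W^{k-1,A}$, and set

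$$b_1=W'_B+\tfrac12,\qquad b_2=W'_C+\tfrac12,$$

$$v=W_A-2W'_A,\qquad u=\tfrac12(W_B-W_C)-(W'_B-W'_C).$$

The signs of $b_1,b_2$ decide whether her double is accepted. Where it is, $v$ is her gain from waiting. Where she makes an accepted double, $v=u=0$.

The boundary values of these functions are known from Section 2. We denote their harmonic extensions by an overline. Near $A$, the other players' doubles alter these extensions by fields, which for now we treat as given.

Fields $D_1,D_2,D_v,D_u$ are *admissible data* if

$$\|D_1\|,\|D_2\|\le\alpha,\qquad\|D_v\|,\|D_u\|\le2\alpha+0.064.$$

For such data we put

$$b_j=\overline{b_j}+D_j,\qquad v_0=\overline v+D_v,\qquad u_0=\overline u+D_u,$$

and we let $\Omega=\{r\le1/4\}$ and $\gamma_j=\Omega\cap\{b_j=0\}$. Every statement about $b_1$ has a mirror image for $b_2$.

Let $\sigma_1,\sigma_2$ be the slopes (2.2) for $AB$ and $AC$. Put

$$\vartheta=3\theta/\pi,\qquad Y=y-t(1-\vartheta),\qquad Z=z-t\vartheta.$$

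For $r\ge t$, the harmonic functions $Y$ and $Z$ are nonnegative and are nondecreasing in the directions of both edges. Their sum is $y+z-t$. Let $Q$ be the harmonic function with boundary values $(2-\sigma_jt)(1-r/t)_+$ on the $j$th edge at $A$, and $0$ on $BC$.

The following estimates are also proved in Appendix A.

**Lemma 4.1.** *For admissible data the following hold.*

*(a) We have $b_1=(y-t-mz)/(2t)+\tilde D_1$ with $\|\tilde D_1\|\le0.62$. The gradient of the linear term has length $\Lambda\ge6.27$. On $\Omega$ we have $0.93\Lambda\le|\nabla b_1|\le1.07\Lambda$, and the level curves of $b_1$ have inclination in $[43^\circ,53^\circ]$. For $r\le1/3$ their inclination is in $[37^\circ,59^\circ]$.*

*(b) For $r\le1/3$, the zero set of $b_1$ is one analytic arc starting at $p=t$. On it, $\theta\le22^\circ$ where $r\le0.16$, and $y+z\ge1.115r$ where $r\ge0.16$.*

*(c) We have $v_0=\sigma_1Y+\sigma_2Z-Q+P+\tilde D_v$. Here $\|\tilde D_v\|\le\beta$, and $P$ is the Poisson integral of nonnegative data on $|\zeta|\ge0.95$.*

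*(d) We have $Q=\int\operatorname{Im}\frac1{s-\zeta}\,\nu(ds)$, where $\nu\ge0$ lives on $|s|\le0.0033$ and has mass at most $q:=0.000962$. Also $\|Q\|_B\le0.004$, and $Q<0.086$ for $r\ge0.16$.*

*(e) For $r\le0.16$ we have $|\overline u|\le0.48$. There is a function $H$ as in Section 3 such that $|u_0|\le H$ for $r\le0.16$, and $f=u_0$ satisfies the hypotheses of Lemma 3.2 for every slit pair.*

4.2. **A thin obstacle problem.** Let $E$ be the least nonnegative superharmonic function in $T$ with $v_0+E\ge0$ on $\gamma_1\cup\gamma_2$. Put

$$v=v_0+E,\qquad S_j=\gamma_j\cap\{v=0\},\qquad S=S_1\cup S_2,\qquad E_u=-R^Su_0.$$

The obstacle is continuous and every point of $\gamma_j$ is regular. By standard optimal stopping theory [PS], $E$ is therefore continuous, vanishes on $\partial T$, and is harmonic off $S$.

Doubling on $S$ changes the payoffs of Players A, B, C by

$$E,\qquad -E/2+E_u,\qquad-E/2-E_u.$$

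We call these the *corrections* of Player A.

**Lemma 4.2.** *For admissible data the following hold.*

*(a) We have $S\subset\{r<0.16\}$ and $0\le E\le Q$. Each correction has norm at most $0.032$ at $B$ and $C$.*

*(b) On the arc $r=1/4$ we have $v>0$, and $\partial_ev\ge0.78$ for every unit vector $e$ with inclination in $[0^\circ,60^\circ]$.*

*(c) Let $\chi_j(s)=\min(4s,2t\sigma_js)$. Then $v\ge\chi_j(b_j)$ on a sector slightly larger than $\Omega$. Equality holds on $S_j$ and on the $j$th edge.*

*Proof.* (a) On $\gamma_1$, for $0.16\le r\le1/4$, Lemma 4.1 and (3.2) give

$$v\ge v_0\ge\sigma_-(1.115r-0.1054)-0.086-3.5\beta r^3.$$

The right side is concave in $r$ and positive at both ends. This locates $S$.

On $\gamma_1$ we have $y\ge t$, so $|\tilde D_v|\le0.66\beta z\le\sigma_-(y+z-t)$. Thus $v_0+Q\ge0$ on both curves, and $E\le Q$. Finally $|E_u|\le\omega/2$, so each correction has norm at most $0.002+0.029$.

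(b) Positivity follows from $v\ge0.1446\sigma_--0.086-0.055\beta$. For the derivative we use Lemma 4.1(c). The terms $\sigma_1Y+\sigma_2Z+\tilde D_v$ contribute more than $1.1$, by (2.3).

The function $P$ is a positive combination of the functions $\operatorname{Im}\frac1{s-\zeta}$ with $|s|\ge0.95$. Let $\psi=\arg\zeta$. By (3.1), the argument of $(d\zeta/dp)/(s-\zeta)^2$ is within $0.2\sin\psi$ of $2\psi/3$. It therefore lies in $[0,2\pi/3]$, which gives $\partial_eP\ge0$.

It remains to show that

$$|\nabla(Q-E)|<0.32\quad\text{on } r=1/4.\tag{4.1}$$

Write $E=\int\log\frac{|\zeta-\bar w|}{|\zeta-w|}\,\mu(dw)$, with $\mu\ge0$ on $|w|\le\rho_0$. Let $q_1$ be the mass of $\nu$, and let $q_2=\int2\operatorname{Im}w\,d\mu$. Comparing $E\le Q$ at infinity gives $q_2\le q_1$. Since $|\zeta|\ge0.04296$,

$$\begin{aligned}|\nabla_\zeta(Q-E)|&=\left|\int\frac{\nu(ds)}{(\zeta-s)^2}-\int\frac{2\operatorname{Im}w\ \mu(dw)}{(\zeta-w)(\zeta-\bar w)}\right|\\&\le\frac{(q_1-q_2)+0.18q_1+0.85q_2}{|\zeta|^2}\le\frac{1.18q}{|\zeta|^2}.\end{aligned}$$

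Multiplying by $0.519$ gives (4.1).

(c) Equality on the edge follows from Section 2. On $\Omega\cap\{b_1<0\}$, the superharmonic function $v-4b_1$ has nonnegative boundary values. Here we use (b) on the arc, and $v\ge-2\ge4b_1$ on $AC$.

On $\Omega\cap\{b_1>0\}$ it likewise suffices to check $v\ge2t\sigma_1b_1$ on the arc. There

$$v-2t\sigma_1b_1=\big[\sigma_1t\vartheta+\sigma_2Z+m\sigma_1z+P\big]+\big[E-Q+\tilde D_v-2t\sigma_1\tilde D_1\big].$$

The first bracket is at least $(\sigma_-+\sigma_1/4)z$. The second vanishes at $\theta=0$ and has gradient at most $0.32+0.66\beta+0.09\sigma_1$. Since $r\theta\le1.05z$, the first bracket dominates by (2.3). The numerical inequalities are strict, so the argument persists for a slightly larger radius. □

The barrier in (c) gives the comparison principle on which the rest of the proof is built.

**Lemma 4.3** (Sliding). *Consider two sets of admissible data for the same cube state, the second marked by a star. Let $\Phi$ be holomorphic near $\Omega$ and close to the identity, with $\Phi(p)-p$ of inclination in $[0^\circ,60^\circ]$. Suppose that $b_j^*\circ\Phi\ge b_j$ on $\Omega$ for $j=1,2$, and that $v^*\circ\Phi\ge v$ on $r=1/4$. Then $v^*\circ\Phi\ge v$ on $\Omega$.*

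*Proof.* The function $v^*\circ\Phi-v$ is superharmonic off $S$. On $S_j$ and on the $j$th edge,

$$v^*\circ\Phi\ge\chi_j(b_j^*\circ\Phi)\ge\chi_j(b_j)=v.$$

The minimum principle completes the proof. □

Let $\hat b$ be the holomorphic function with real part $b_1$ and $\hat b(t)=0$. It extends across the edges by reflection. It is univalent near $\Omega$, because its derivative is close to a nonzero constant. Thus $\operatorname{Im}\hat b$ parametrizes $\gamma_1$. Let $\partial_\tau$ denote differentiation in $\operatorname{Im}\hat b$ with $b_1$ fixed.

**Corollary 4.4.** *The set $S$ is a slit pair, and $\partial_\tau v>0$ off $S$ in the interior of $\Omega$. The function $v$ is not harmonic near any point of $S\setminus\partial T$.*

*Proof.* Apply Lemma 4.3 with equal data and $\hat b\circ\Phi=\hat b+i\delta$, for small $\delta>0$. Its hypotheses follow from Lemmas 4.1(a) and 4.2(b). Hence $v$ is nondecreasing along $\gamma_1$, and $S_1$ is an initial arc.

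At small distance $s$ from $t$ along $\gamma_1$, the kink in the boundary data makes $Q$ of order $s\log(1/s)$. If $S_1$ were a point, all other terms of $v$ would be $O(s)$ there, contradicting $v\ge0$.

Off $S$, the function $\partial_\tau v$ is harmonic and nonnegative, and it is positive near $r=1/4$. So it is positive throughout. It vanishes on $S_1$, so by the strong minimum principle it cannot be harmonic across any part of $S_1$. □

4.3. **Dependence on the data.**

**Proposition 4.5.** *Suppose two sets of admissible data for the same cube state differ in norm by at most $2\epsilon$ in $D_1,D_2$, and by at most $6\epsilon$ in $D_v,D_u$. Then their corrections differ in norm by at most $2\epsilon/3$ at $B$ and $C$.*

*Proof.* The admissible data form a convex set. It therefore suffices to fix one set of data and prove the bound $0.62\epsilon+o(\epsilon)$ as $\epsilon\to0$.

*Step 1: the value.* On $S_j^*$ we have $|b_j|\le2.126\epsilon\phi$, and $v\ge-4|b_j|$ by Lemma 4.2(c). Hence on $S^*$,

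$$E^*-E=v_0-v_0^*-v\le15\epsilon\phi.$$

The maximum principle and symmetry give $|E^*-E|\le15\epsilon\phi_0$. Therefore $\|E^*-E\|_B\le0.008\epsilon$, and on $r=1/4$,

$$|v^*-v|\le\big(6\cdot1.265\cdot0.0432+15\rho_0^2/0.04296\big)\epsilon<0.38\epsilon.\tag{4.2}$$

*Step 2: the endpoints.* Define $\Phi$ by $\hat b^*\circ\Phi=\hat b+0.56\,i\Lambda\epsilon$, so that $b_1^*\circ\Phi=b_1$. On $\Omega$,

$$|\hat b^*-\hat b|\le2\epsilon\cdot1.265\,|\zeta-\zeta(t)|<0.02\Lambda\epsilon.$$

For small $\epsilon$, the vector $\Phi(p)-p$ thus has length at least $0.5\epsilon$ and inclination in $[40^\circ,56^\circ]$.

The level curves of $b_2^*$ have inclination at most $17^\circ$. So the displacement raises $b_2^*$ by more than $\epsilon$, while $|b_2^*-b_2|\le0.11\epsilon$. On $r=1/4$ it raises $v^*$ by at least $0.39\epsilon-o(\epsilon)$, which exceeds (4.2). Lemma 4.3 gives $v^*\circ\Phi\ge v$.

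Let $\ell$ be the value of $\operatorname{Im}\hat b$ at the tip of $S_1$, and define $\ell^*$ likewise. Since $v>0$ beyond the tip, we get $\ell^*\le\ell+0.56\Lambda\epsilon$. By symmetry,

$$|\ell^*-\ell|\le0.56\Lambda\epsilon.$$

Let $\tilde S$ be the slit pair on the original curves with the starred endpoint parameters. In the $\zeta$-plane, each tip moves by at most $0.213\cdot0.56\epsilon/0.93<0.13\epsilon$. For nested slit pairs $S\subset S^+$, Lemma 4.1(e) gives

$$|R^{S^+}u_0-R^Su_0|=|R^{S^+}(u_0-R^Su_0)|\le R^{S^+}H-R^SH.$$

Moving one tip at a time and using Lemma 3.1, we obtain

$$\|R^{\tilde S}u_0-R^Su_0\|_B\le0.533\epsilon.\tag{4.3}$$

*Step 3: the curves.* Define $\Psi:\tilde S\to S^*$ by $\hat b^*\circ\Psi=\hat b$ on the first slit, and similarly on the second. We work in the $\zeta$-plane, with subscripts for derivatives. Up to $o(\epsilon)$ in $C^1$, the map $\Psi-\mathrm{id}$ equals

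$$V=-(\hat b^*-\hat b)/\hat b_\zeta.$$

Here $|\hat b_\zeta|\ge0.93\Lambda/0.213>27.3$ and $|(\hat b^*-\hat b)_\zeta|\le2.126\epsilon$. Also $|\zeta\hat b_{\zeta\zeta}/\hat b_\zeta|\le1$: by (3.1) the linear term of $b_1$ contributes at most $0.73$, and the field contributes less than $0.01$.

In this plane the first slit has inclination in $[43^\circ,98^\circ]$, so $|\zeta-\zeta(t)|\le1.5\phi$ on it. It follows that

$$|V|\le0.12\epsilon\phi,\qquad|V_\zeta|\le0.2\epsilon.$$

Along one slit, arc length is at most $1.13$ times chord length. Two points on different slits are at least $0.44$ times the sum of their heights apart, by Lemma 4.1(b). Lemma 3.2 therefore applies with $\eta=0.3\epsilon$, and gives

$$\|R^{S^*}u_0-R^{\tilde S}u_0\|_B\le0.072\epsilon+o(\epsilon).\tag{4.4}$$

Finally $\|R^{S^*}(u_0^*-u_0)\|_B\le6.4\epsilon\|\phi_0\|_B\le0.004\epsilon$. Adding (4.3), (4.4) and half of $\|E^*-E\|_B$ gives $0.613\epsilon+o(\epsilon)$. □

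To vary $k$ we need only a qualitative estimate.

**Lemma 4.6.** *Fix admissible data for a cube state $(\infty,c)$. Suppose that admissible data for $(k,c)$ give functions $b_j^*,v_0^*,u_0^*$ within $\eta$ of $b_j,v_0,u_0$, uniformly on $\Omega$. Then $S^*$ is within Hausdorff distance $O(\eta^{2/3})$ of $S$. The corrections differ uniformly by $O(\eta^\kappa)$, for some $\kappa>0$.*

*Proof.* The argument of Step 1 gives $|E^*-E|\le5\eta$, so $|v^*-v|\le6\eta$. The curves $\gamma_j^*$ and $\gamma_j$ are $O(\eta)$ apart.

Near the tip of $S_1$, use the coordinate $w=-i\hat b-\ell$, in which the slit is the negative axis. Reflection in the variable $\sqrt w$ gives

$$v=c_1\operatorname{Re}w^{1/2}+c_2\operatorname{Im}w+c_3\operatorname{Re}w^{3/2}+O(|w|^2).$$

Nonnegativity on $\gamma_1$ forces $c_1\ge0$, and superharmonicity forces $c_1\le0$. Hopf's lemma, applied to $\partial_\tau v>0$ in the variable $\sqrt w$, then gives $c_3>0$.

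Let $s$ be a large multiple of $\eta^{2/3}$. Then $v^*>0$ at the point of $\gamma_1^*$ with $\operatorname{Re}w=s$, so $S_1^*$ ends before that point. Also $v(0)=0$, while the mean of $v$ on $|w|=s$ is

$$-\frac2{3\pi}c_3s^{3/2}+O(s^2)<-12\eta.$$

So $v^*$ is not harmonic in $|w|<s$, and $S_1^*$ meets this disc. This proves the first claim.

Beurling's estimate [Law] says that Brownian motion started within $\delta$ of the boundary of a simply connected domain travels distance $d$ before exiting with probability $O(\sqrt{\delta/d})$. Since $u_0$ is Hölder continuous, $R^Su_0-R^{S^*}u_0^*=O(\eta^\kappa)$ on $S\cup S^*$. The maximum principle extends this bound to $T$. □

## 5. THREE-PLAYER EQUILIBRIA

We first locate the doubles of an arbitrary equilibrium. We abbreviate $F_A=F_A^k$ and $S_A=S_A^{k,c}$, and keep the notation $v=W_A-2W_A'$ for all $k\ge1$.

**Lemma 5.1.** *Let $(k,c)\ne(1,0)$. Suppose that $F_A\subset\{x>2/3\}$, and that $F_A$ and $\{x>1/2\}\setminus\overline{F_A}$ have connected interiors. Then in any equilibrium $S_A\setminus\partial T\subset\partial F_A$.*

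*Proof.* No other player doubles in $\{x>1/2\}$, so $W_A$ and $v$ are superharmonic there. Optimality gives $W_A\ge2$ on $F_A$, and $v\ge0$ off $F_A$. By Section 2, each of the two sets borders a piece of an edge on which its inequality is strict. The inequalities are therefore strict throughout the interiors, and Player A does not double there. □

A double on the boundary of a folding region pays each opponent at most $-1$. If all interior doubles in the state $(k-1,A)$ are of this kind, then Section 2 and optional stopping give

$$W'_A\le3x-1.\tag{5.1}$$

Since $W'_A>1$ on $F_A$, it follows that $F_A\subset\{x>2/3\}$.

5.1. **One double remaining.** Here $F_A$ is the rhombus $\{y,z<1/6\}$, as in [J+].

**Lemma 5.2.** *Doubling sets satisfying Definition 1.1 exist for $k=1$. For any such sets and any $j$, we have $\|W_j^{1,A}-\overline{W_j^{1,A}}\|\le0.3$.*

*Proof.* We use a monotone fixed point argument, as in [Mor]. Give each holder a closed subset of the boundary of her rhombus, containing its two endpoints. Let Player A respond optimally, doubling only on $\partial F_A$.

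Then $v=W_A-2(3x-1)$ is the value of a stopping problem. It pays $0$ if anybody doubles, $-2$ if vertex $A$ is reached without a double, and $1$ otherwise. Thus $v\ge0$ off $F_A$, and $W_A\ge2$ on $F_A$. So the closed set $\partial F_A\cap\{v=0\}$ is a best response even without the restriction.

Enlarging another holder's set replaces nonnegative continuation values by $0$. This lowers $v$ and enlarges the best response. A monotone map of a complete lattice has a fixed point by Tarski's theorem, which proves existence.

Now take any equilibrium in the state $(1,A)$. Let $\pi_l$ be the probability of reaching vertex $l$ without a double. By Lemma 5.1 and Theorem 1.2 all doubles are accepted, so

$$W_j^{1,A}=2(3p_j-1)-3\pi_j+\pi_A+\pi_B+\pi_C.$$

Moreover $\overline{\pi_l}-\pi_l=R^{S_B\cup S_C}\,\overline{\pi_l}$. The rhombi at $B$ and $C$ lie in half-discs of radius $0.067$, and $\overline{\pi_A}\le x\le1/6$ on them. Hence $\|\overline{\pi_A}-\pi_A\|\le0.115$.

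On $\partial T$, the function $\pi_B$ is supported within $1/6$ of $B$. So $\|\overline{\pi_B}-\pi_B\|\le\|\overline{\pi_B}\|\le0.033$, and likewise for $C$. The total is at most $2(0.115)+0.066<0.3$. □

5.2. **Finitely many doubles remaining.**

*Proof of Theorem 1.3.* Fix any solution for $k=1$. We show by induction that it extends uniquely to each $k\ge2$, and that the extension is given by Section 4.

*Construction.* Let $\xi$ list the fields that each holder's three corrections induce at the other two vertices, for all four values of $c$. We use the maximum norm, and let $\mathcal B$ be the closed ball of radius $0.032$. For $k\ge3$, let $\xi'\in\mathcal B$ be the list for $k-1$.

Given $\xi\in\mathcal B$, form each holder's data from the definitions of $b_j,v,u$. Each payoff in $W'$ contributes two entries of $\xi'$, and each payoff in $W$ contributes at most two entries of $\xi$. These data are admissible. For $k=2$, the contributions of $W'$ are the fixed fields of Lemma 5.2, and the data are again admissible.

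Solving the obstacle problems produces a new list $\Theta_k(\xi',\xi)$. It lies in $\mathcal B$ by Lemma 4.2. Proposition 4.5 gives

$$\|\Theta_k(\xi',\xi)-\Theta_k(\xi'^*,\xi^*)\|\le\tfrac23\max\big(\|\xi'-\xi'^*\|,\|\xi-\xi^*\|\big),\tag{5.2}$$

where for $k=2$ only $\xi$ varies. There is therefore a unique $\xi_k\in\mathcal B$ with $\xi_k=\Theta_k(\xi',\xi_k)$. Define $W$ to be the harmonic extension of the edge payoffs, plus all the holders' corrections.

*The shape.* By (5.1), $F_A$ lies in $\{x>2/3\}\subset\{r<1/3\}$. There the level curves of $b_1$ have inclination in $[37^\circ,59^\circ]$, and those of $b_2$ in $[1^\circ,23^\circ]$. Both functions increase in the direction $30^\circ$.

The two zero curves must meet, since $F_A$ stays away from the arc $r=1/3$. They meet once and transversally, and bound a quadrilateral to which Lemma 5.1 applies. Its corner has $r>0.16$ by Lemma 4.1(b). So the slits lie in $\partial F_A$ and end before the corner.

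The vector $W$ is continuous, sums to zero, and is harmonic off the slits. On the slits of Player A we have $v=u=0$, that is, $W=2W'$. Hence $W$ is the payoff vector when every holder doubles on her slits.

*Optimality.* The function $W_A$ is superharmonic off the other players' slits, and Section 2 treats the edges. It remains to show that $W_A$ dominates the reward for doubling. We claim that

$$v\ge0\quad\text{off }F_A.\tag{5.3}$$

In $\Omega$ this is Lemma 4.2(c). Outside $\Omega$, the function $v$ is harmonic off the doubling sets of Players B and C in the states $(k,c)$ and $(k-1,A)$. Call these the *new* and *old* sets. We have $v\ge0$ on the arc $r=1/4$, and on the edges by Section 2 and (A.1). By symmetry, we need only check (5.3) at interior points of Player B's sets.

We apply Lemma 4.1(a) at the vertex $B$, where the fields in it are at most $0.41x$ in absolute value.

- On the new slit attached to $BA$, we have $W_A=-1$ and $x\le0.16$.
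- On the new slit attached to $BC$, Player C's acceptance function vanishes. Adding $m$ times this function to Player A's gives
$$W_A\ge1-h+\Big(\frac{1-m^2}t-0.82(1+m)\Big)x\ge1-h+7x.$$
- On the old set, $W'_A\le\min(-1,\,-2+10.5x)$. For $k\ge3$ this uses $1/t'+0.82\le10.5$. For $k=2$ we have $W'_A=-2+6x$ with $x\le1/6$.

The first two facts show that $W_A\ge1-h+4x$ on the new sets. The same holds on Player A's own slits and at the vertices, so it holds everywhere by optional stopping. On the old sets, therefore,

$$v\ge-2.31+4x+2\max(1,\,2-10.5x)>0.$$

For the new sets put $N=3x-1-W'_A\ge0$, so that $v=W_A+2-6x+2N$. On the slit attached to $BA$, this gives $v\ge1-6x>0$. On the slit attached to $BC$ it gives $v\ge2N-m$.

Now $N\ge\max(3x,1-7.5x)>0.28$ on the old sets, and $N$ is harmonic off them. Also $N\ge0.3$ on the part $I$ of $BC$ at distance at least $0.05$ from both ends. So $N$ is at least $0.28$ times the harmonic measure of $I$.

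A point of the slit attached to $BC$ is at distance between $0.104$ and $0.16$ from $B$, at an angle of at most $22^\circ$ from $BC$. In the half-plane coordinate at $B$, it sees $I$ under an angle of at least $180^\circ-66.1^\circ-6.5^\circ-0.7^\circ>105^\circ$. Thus $N>0.16>m/2$ there. This proves (5.3).

On $\partial F_A$ we get $W_A\ge2W'_A\ge2$. The minimum principle and Section 2 then give $W_A>2$ on $F_A\setminus\{A\}$. So the slits are optimal. Since $v>0$ on the rest of $\partial F_A$, parts 1 to 3 hold for our construction.

*Uniqueness.* Take any equilibrium that agrees with ours below level $k$, and fix $c$. By Lemma 5.1, its doubling sets lie on the boundaries of the folding regions. Let $s$ be the greatest distance from a doubling point to its owner's vertex, attained by Player A, say.

Suppose $s\ge0.16$. Since $y+z\le1/3$ on $\partial F_A$, Lemma 4.1(b) gives $s\le0.3$. Remove from $T$ the half-discs at $B$ and $C$ of radius $2.77s^3$ if $k\ge3$, or of radius $0.075$ if $k=2$. They contain the old and new sets of Players B and C.

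The function

$$J=v-\sigma_1Y-\sigma_2Z+Q$$

is superharmonic in what remains, and vanishes on the remaining parts of $AB$ and $AC$. On the half-discs, optimality gives $v\ge0$, so $J\ge-\sigma_+$. On the rest of $BC$, (A.2) gives $J\ge0$ for $k\ge3$ and $J\ge-0.45$ for $k=2$.

Hence $J$ is bounded below by minus a field of norm at most $M_0$, where $M_0=49s^3$ or $M_0=2$, respectively. At the farthest doubling point,

$$0=v\ge\sigma_-(1.115s-0.1054)-0.086-4.2s^3M_0.$$

The right side is concave in $s$ and positive at $s=0.16$ and $s=0.3$. This contradiction shows that $s<0.16$.

We can now split $W-\overline W$ into corrections $E^l$, one for each holder, by iterating the equations

$$E^l=R^{S_l}\Big(W-\overline W-\sum_{j\ne l}E^j\Big).$$

The iteration converges because $p_l\ge0.815$ on $S_l$, so the chance of passing from one doubling set to another is below $1/4$.

Let $M$ be the norm of the resulting list $\xi$. For Player A we have $E=-R^{S_A}v_0$ and $E_u=-R^{S_A}u_0$. By optimality, $E$ is superharmonic and hence nonnegative. On $S_A$, the estimates (3.2), (A.3) and Lemma 4.1(e) give

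$$-v_0\le Q+0.0121(1.04+2M),\qquad|u_0|\le0.48+0.0121(0.6+2M).$$

By (3.4), $M\le0.031+0.003M$. So $\xi\in\mathcal B$, and the data are admissible.

The function $E$ is a superharmonic majorant of the obstacle, and it is also the reward of a stopping rule. It is therefore the least majorant of Section 4.2. Since $E$ is harmonic off the closed set $S_A\subset S$, Corollary 4.4 gives $S_A=S$. Thus $\xi$ is a fixed point, and $\xi=\xi_k$. □

5.3. **Unlimited doubles.**

*Proof of Theorem 1.4.* By (5.2), the map $\xi\mapsto\Theta_\infty(\xi,\xi)$ has a unique fixed point $\xi_\infty\in\mathcal B$. It defines slits, payoffs and folding regions, without reference to any chosen equilibrium.

The edge payoffs converge uniformly and exponentially fast, and so do their harmonic extensions. By Lemma 4.6,

$$\epsilon_k:=\|\Theta_k(\xi_\infty,\xi_\infty)-\xi_\infty\|$$

decays exponentially. Here we use that the norm of a field is bounded by a constant times its supremum on $|\zeta|<3/4$.

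Put $d_k=\|\xi_k-\xi_\infty\|$. For $k\ge3$, (5.2) gives $d_k\le\frac23\max(d_{k-1},d_k)+\epsilon_k$. Therefore

$$d_k\le\tfrac23d_{k-1}+3\epsilon_k,$$

and $d_k$ decays exponentially. A second use of Lemma 4.6 gives exponential convergence of the slits and the payoffs.

Inequality (5.1) passes to the limit. The arguments for shape and optimality then apply verbatim to $k=\infty$. The folding regions converge exponentially because the functions $b_j$ do, and their zero curves are regular and cross transversally.

Under the limiting strategies, each double is followed by another with probability at most $0.185/0.815<1/4$. So the final stake is integrable.

Let one player use any strategy while the others follow theirs. Consider the current stake times her component of $W^{\infty,c}$, observed at successive doubles and at the end of the game. By optimality this is a supermartingale, and it is a martingale if she does not deviate. It is bounded by a constant times the final stake. When that stake is integrable, dominated convergence proves the remaining claims. □

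## 6. CONCLUDING REMARKS; LIMITATIONS AND FUTURE WORK

Continuing the work of [KS] and [J+], we described the decision regions of the Brownian three-player game for every $k\ge2$, and proved that they converge. Indifference still determines the curves on which doubles occur. A thin obstacle problem determines which parts of those curves are used.

Our results have the following limitations.

- Uniqueness and convergence concern the equilibria of Definition 1.1. We do not classify randomized or history-dependent equilibria, or those in which a player with evaluation at most $1/2$ doubles.
- We do not prove uniqueness with one double left. The limit does not depend on that choice.
- In the interior, the limit shape is given as the fixed point of a contraction, not in closed form.
- We treat Brownian motion, not the discrete walk, and we assume that an ejected player owes the final stake.

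Two directions seem natural.

- With four or more players in a simplex, the doubling sets should become pieces of hypersurfaces. Lemma 4.3 uses conformal maps, so their stability needs a new argument.
- If an ejected player settles at once, the others have a reason to double just before her ejection. It would be interesting to know whether a limit shape still exists.

## APPENDIX A. PROOFS OF AUXILIARY RESULTS

*Proof of Lemma 3.1.* We work in the $\zeta$-plane. We first show that, for $w\in S$ and $w^+\notin S$,

$$(H-R^SH)(w^+)\le2\sqrt\varrho\ H(w^+),\qquad\varrho=\frac{|w^+-w|}{|w^+-\bar w|}.$$

By the Poisson representation, it suffices to treat a Poisson kernel. Map the half-plane onto the unit disc with $w^+\mapsto0$. Let $g$ map the disc conformally onto the image of the slit domain, with $g(0)=0$. After rotations, the pole is $1=g(1)$, and the ratio to be bounded is $1/|g'(1)|$.

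Koebe's growth theorem, applied to the univalent function $g/(1-g)^2$, gives

$$\frac{|g(a)|}{|1-g(a)|^2}\le\frac{|g'(0)|\,a}{(1-a)^2}\qquad(0<a<1).$$

Letting $a\to1$ gives $|g'(1)|^{-2}\le|g'(0)|$, a classical angular derivative inequality (compare [CP]). The one-quarter theorem gives $|g'(0)|\le4\varrho$, as required.

Now prolong one slit from its tip $w$ to $w^+$, by a small length $s$. Let $\Pi=4\phi/|\zeta-1|^2$, the Poisson kernel at $B$. Uniformize the complement of $S$ by a half-plane coordinate that sends $w$ to $0$ and has imaginary part $\Pi-R^S\Pi$.

The added piece becomes an arc leaving $0$ perpendicularly, of height $a=(\Pi-R^S\Pi)(w^+)$. Its half-plane capacity is $(\frac12+o(1))a^2$; see [Law]. Near $0$, the function $H-R^SH$ is asymptotically proportional to height. Hence

$$\begin{aligned}\|R^{S^+}H-R^SH\|_B&=(\tfrac12+o(1))\,(H-R^SH)(w^+)\,(\Pi-R^S\Pi)(w^+)\\&\le(1+o(1))\,\frac{4sH(w)}{|w-1|^2},\end{aligned}$$

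where we used $\varrho\sim s/(2\operatorname{Im}w)$. Thus $\|R^SH\|_B$, which is continuous in the length of the slit, has upper right derivative at most $2/(1-\rho_0)^2<2.05$. The lemma follows from (3.3). □

*Proof of Lemma 3.2.* The Green function of the half-plane is

$$G(w,w')=\tfrac12\log\Big(1+\frac{4\operatorname{Im}w\operatorname{Im}w'}{|w-w'|^2}\Big).$$

Near $S$, the functions $(H-R^SH)\pm(f-R^Sf)$ are nonnegative, vanish on $S$, and are harmonic off $S$. They are therefore subharmonic there, so $R^SH\pm R^Sf$ are superharmonic. Thus $R^Sf=G\mu$ for a signed measure $\mu$ on $S$ with $G|\mu|\le R^SH\le\omega/2$.

Fix $p$ in the half-disc of radius $3/4$ at $B$. Let $\nu$ be the hitting distribution of $S^*$ from $p$, pulled back by $\Psi$. Its mass is at most $\omega(p)$. We pass through the chain

$$\begin{aligned}R^{S^*}f(p)=\int f\circ\Psi\,d\nu&\approx\int f\,d\nu=\iint G(w,w')\,\mu(dw')\nu(dw)\\&\approx\iint G(\Psi w,\Psi w')\,\mu(dw')\nu(dw)=\int G(p,\Psi w')\,\mu(dw')\\&\approx\int G(p,w')\,\mu(dw')=R^Sf(p).\end{aligned}$$

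To first order, $\Psi$ changes heights and distances by a relative amount at most $\eta$. So it changes $f$ by at most $\eta/2$, changes $G(w,w')$ by a relative amount at most $4\eta$, and changes $G(p,w')$ by a relative amount at most $3\eta$. The three errors total at most $(4\eta+o(\eta))\omega(p)$. Now apply (3.3) and (3.4). □

*Proof of Lemma 4.1.* Call the four boundary segments of length $\max(t,t')$ ending at $B$ or $C$ the *corner pieces*. Call the rest of $BC$ the *middle*. The corner pieces have total norm at most $0.066$ for $k=2$, and at most $0.017$ for $k\ge3$.

(a) By (2.4), the boundary function $b_1-(y-t-mz)/(2t)$ vanishes off the corner pieces and the middle. It is piecewise linear, with values

$$3-\frac1{2t},\qquad\frac{mt'}{2t},\qquad\frac{m(1-t')-t'}{2t},\qquad\frac m{2t}$$

at $B$, at the two points of $BC$ at distance $t'$ from its ends, and at $C$. Its absolute value is at most $1.81$. On the middle it is at most $0.2$ for $k=2$, and at most $0.81$ for $k\ge3$. Hence $\|\tilde D_1\|$ is at most

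$$0.2(0.637)+1.81(0.066)+0.3\quad\text{or}\quad0.81(0.637)+1.81(0.017)+0.064,$$

and both are below $0.62$.

The linear term has $\Lambda=\sqrt{(1+m+m^2)/3}\,/t\ge6.27$. Its level lines have inclination $\arctan(\sqrt3/(1+2m))\in[47.1^\circ,49.2^\circ]$. By (3.2), $|\nabla\tilde D_1|\le0.41$ on $\Omega$, and $|\nabla\tilde D_1|\le1.04$ for $r\le1/3$. The claims follow.

(b) Followed downward, any zero curve must end at $p=t$, the only zero on the two edges. If the chord from $t$ has inclination $\psi$, then $\theta=\psi-\arcsin(t\sin\psi/r)$. By (a), this gives $\theta\le22^\circ$ for $r\le0.16$, and $15^\circ\le\theta\le45^\circ$ for $0.16\le r\le1/3$. Finally $y+z=\frac2{\sqrt3}r\cos(\theta-30^\circ)$.

(c) On $BC$, at distance $d$ from the nearer end, Theorem 1.2 and $t/t'\ge5/8$ give

$$v\ge1-(h-2)\min(d/t,1)+2(h'-2)\min(d/t',1)>0.\tag{A.1}$$

The boundary function $J=v-\sigma_1Y-\sigma_2Z+Q$ vanishes off the corner pieces and the middle. On the corner pieces $v\ge0$, so $J\ge-\sigma_+$. On the middle,

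$$J\ge2h'-h-1-\sigma_+\ge\begin{cases}-0.45&(k=2),\\0&(k\ge3).\end{cases}\tag{A.2}$$

Let $P$ and $P^-$ be the Poisson integrals of the positive and negative parts of $J$. Then

$$\|P^-\|\le0.433\quad(k=2),\qquad\|P^-\|\le0.03\quad(k\ge3).\tag{A.3}$$

So $\tilde D_v=D_v-P^-$ has norm at most $\beta$.

(d) Let $Q_0$ have boundary values $(1-r/t)_+$. Then $Q\le1.87Q_0$, and the measure representing $Q_0$ is even and has mass at most $2.76t^3/(2\pi)$. This gives the value of $q$, and $\|Q\|_B\le4q/(1-0.0033)^2<0.004$.

For $a=|s/\zeta|\le0.3$ and $\psi=\arg\zeta$,

$$\frac12\Big(\frac\phi{|\zeta-s|^2}+\frac\phi{|\zeta+s|^2}\Big)=\frac1{|\zeta|}\cdot\frac{(1+a^2)\sin\psi}{(1-a^2)^2+4a^2\sin^2\psi}\le\frac1{|\zeta|}.$$

For $r\ge0.16$ we have $|\zeta|\ge0.01126$. Hence $Q_0<0.0457$ and $Q<0.086$ there.

(e) On $AB$, the function $u$ vanishes for $y\le t$. From there to the corner piece it is linear, with slope

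$$-\frac{1+m}{2t}+\frac{1+h}{2(1-2t)}\qquad\text{or}\qquad-\frac{1+m}{2t}+\frac{2-m}{2(1-t)},$$

according as Player B is a holder or not. Both slopes have absolute value at most $0.56/t$. So on the two edges at $A$, off the corner pieces, $|u|$ is bounded by the harmonic function

$$U=0.56\big((y+z)/t-1+Q_0\big).$$

On $BC$ we have $|u|\le6.47$ and $U\ge4.75$. On the two remaining corner pieces we have $|u|\le8.42$ and $U\ge3.86$. Therefore the harmonic extension $H_0$ of $|u|$ is at most $U$ plus a field of norm at most $1.3$. The maximum principle gives $U\le0.461$ for $r\le0.16$, so $|\overline u|\le H_0\le0.48$ there.

Take $H=H_0+\phi$. By the Poisson formula, the required inequalities hold for $\overline u$ with $H_0$ in place of $H$. It remains to prove them for $D_u$ with $\phi$ in place of $H$.

Since $\|D_u\|\le0.664$, we have $|\nabla_\zeta D_u|\le0.71$ and $|D_u|\le0.71\phi$ for $r\le0.16$. On $r=1/4$ we have $|D_u|\le0.84\phi$ and $R^S\phi\le0.07\phi$. So on that arc,

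$$|D_u-R^SD_u|\le\phi-R^S\phi.$$

Both sides vanish on $S$ and on the edges. The maximum principle extends the inequality to $\Omega$. □
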